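# The Exact Regret per Sample of Adaptive Local Exploration in Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

**Summary**

A controller that tunes a changing network must keep testing configurations that it believes to be inferior, so its long-term regret per sample is positive. Alcaraz et al. bounded this quantity for their local exploration algorithm, with a lower bound of order $1/N$ in the sample budget $N$ and an upper bound that does not vanish as $N$ grows. We determine its optimal value over all policies. We consider unimodal responses on an arbitrary graph, with observations from a one-parameter exponential family. If a policy must adapt to every change within $N$ time-slots on average, its smallest possible regret per sample is $(c(\mu)+o(1))/N$. The constant $c(\mu)$ is an explicit sum over the neighbors of the best action. Its terms are given by ladder variables of a random walk, in place of the usual Kullback–Leibler divergences. One local algorithm, which knows neither the response nor the change, attains this constant for every response. For recurring changes of rate $f$, we obtain a regret per sample of order $\sqrt f$ with a sharp leading factor.

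**KEYWORDS:** Unimodal bandits, non-stationary bandits, optimal stopping, regret bounds, interference coordination

## 1 | INTRODUCTION

In a heterogeneous cellular network, the interference between macro cells and small cells is controlled by a few parameters whose best values depend on the traffic. Alcaraz, Ayala-Romero, Vales-Alonso and Losilla-Lopez [1] treat each configuration as an action in a unimodal bandit problem. Their algorithm, Local Exploration with Optimal Stopping (LEOS), samples a region of $m$ neighboring actions for at most $N$ time-slots and then recenters it.

Their main theorem concerns the regret $R(n)$ under a fixed response. Let $\Delta_a$ be the gap of action $a$, and let $\mathcal A_1$ and $\mathcal A_S$ be the best and worst regions. Theorem 1 of [1] states that

$$\frac1N\sum_{a\in\mathcal A_1}\Delta_a\le\lim_{n\to\infty}\frac{R(n)}n\le(1-\pi_1C)\sum_{a\in\mathcal A_S}\frac{\Delta_a}m+\pi_1C\sum_{a\in\mathcal A_1}\frac{\Delta_a}m,\tag{1}$$

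where the weight $\pi_1C\in[0,1]$ comes from a Markov model of LEOS. The upper bound is never smaller than the regret of uniform sampling in $\mathcal A_1$. The lower bound is interpreted in [1] as the cost of being able to track the best action, but it is proved only for LEOS.

This paper computes that cost. Over all policies that adapt within $N$ time-slots on average, the optimal regret per sample is

$$\frac{1+o(1)}N\sum_{a\sim a^*}\Delta_a\,\kappa(\mu_a,\mu^*),$$

where the sum runs over the neighbors of the best action $a^*$, and $\kappa$ is given in (4).

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 describes the algorithm, and Section 5 gives the performance bounds. Section 6 concludes. The proofs are in Appendix A.

## 2 | RELATED WORK AND CONTRIBUTION

### 2.1 | Related Work

For stationary bandits, the optimal coefficient of $\log n$ in the regret is due to Lai and Robbins [2]. Unimodal bandits on graphs were studied by Yu and Mannor [3]. Combes and Proutiere [4] showed that their optimal coefficient is $\sum_{a\sim a^*}\Delta_a/\mathrm{KL}(\mu_a,\mu^*)$. Our main result is the counterpart of this formula for policies that must remain adaptive.

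For changing responses, the bounds for sliding-window policies with window $N$ contain a regret per sample of order $(\log N)/N$ [4, 5]. For abrupt changes of rate $f$, this leads to $O(\sqrt{f\log(1/f)})$ [5, Remark 10]. Change detection with forced exploration attains the minimax rate up to logarithmic factors [6, 7].

Garivier and Moulines [5, Theorem 13] proved that small stationary regret forces large regret after a change. Zhang [8] determined this tradeoff up to constant factors for a family of deterministic rewards with a disclosed gap. These are the closest results to ours, and neither identifies the optimal constant.

| | Stationary regret per sample | Scope of the tradeoff's lower bound | Gap between the bounds |
|---|---|---|---|
| [1] | $O(1)$ | LEOS | Factor of order $N$ |
| [5] | $O((\log N)/N)$ | General policies | Logarithmic |
| [8] | Prescribed budget | General policies, no noise | Constant factor |
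| **This paper** | $(c(\mu)+o(1))/N$ | General policies | $1+o(1)$ |

**TABLE 1** Comparison of related works

Several of our tools come from sequential analysis.

- The lower bound uses a discounted Shiryaev–Roberts statistic [9, 10].
- Monitoring by short sequential tests separated by idle periods goes back to the work on dynamic sampling by Assaf [11] and by Assaf and Ritov [12], in Brownian models. See also Yakir [13].
- Banerjee and Veeravalli [14, 15] let the idle period depend on the undershoot of the test statistic. Our pause rule is a rare-change form of their Bayesian rule. Their optimality results concern vanishing false alarm rates, whereas our constant arises from a vanishing sampling rate.
- The randomized start of our schedule follows an idea of Pollak [16].
- The derivative of our potential function is the value of a perpetual put option, in the form found by Darling, Liggett and Taylor [17] and Mordecki [18].

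### 2.2 | Contribution

- We prove a finite-horizon inequality between sampling frequency and adaptation delay. It holds for every policy and has a sharp constant.
- We give a local algorithm that attains the resulting lower bound for all unimodal responses simultaneously. This replaces the two sides of (1) by one asymptotic equality.
- We bound its expected convergence time by $(1+o(1))N$ on every graph.
- We derive a bound for recurring changes whose leading factor cannot be reduced.

The complete graph gives ordinary bandits. To our knowledge, the exact constant is new in that case too.

## 3 | THE TRACKING PROBLEM

### 3.1 | Problem Formulation

There is a set $\mathcal A$ of $M\ge2$ actions. Observations come from a known, nondegenerate exponential family with densities $\exp(\theta\xi-\psi(\theta))$, where $\theta$ ranges over an open interval. We write $P_x$ for the member with mean $x$, $\theta_x$ for its parameter, and $I$ for the open interval of means. Examples are the Bernoulli, Poisson and exponential laws, and the Gaussian laws with known variance on which the index of LEOS is based.

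A *response* is a vector $\mu\in I^{\mathcal A}$. At time-slot $n$, a policy selects $\eta(n)\in\mathcal A$, possibly at random, using the past actions and observations. If the current response is $\mu$, it observes a fresh sample from $P_{\mu_{\eta(n)}}$.

Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. The regret $R(n)$ is the expected sum of the gaps of the first $n$ selected actions, each measured under the response in force at that time. For a constant response $\mu$, we denote the lower and upper limits of $R(n)/n$ by $\underline\rho(\mu)$ and $\overline\rho(\mu)$.

### 3.2 | Unimodal Structure

The actions are the vertices of a known connected graph, and $a\sim a'$ means that they are neighbors. A response is *unimodal* if it has a unique best action $a^*(\mu)$ and every other action has a strictly better neighbor. Let $\mathcal U$ be the set of unimodal responses.

A change from $\mu$ to $\lambda$ is *hidden* if $\lambda_{a^*(\mu)}=\mu^*<\lambda^*$. In that case the old best action is overtaken while its own observations remain the same. The *gain* $G(\mu,\lambda)$ is $\lambda^*-\mu^*$ for a hidden change and $0$ for any other change.

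### 3.3 | Responsiveness

An arbitrary policy has no exploration region whose position could define convergence. We therefore count the time-slots in which it misses the new best action. Let $E^\nu$ denote expectation when the response is $\mu$ up to time-slot $\nu\ge0$ and $\lambda$ afterwards. Set

$$W_\nu(H)=E^\nu\sum_{n=\nu+1}^{\nu+H}\mathbf 1\{\eta(n)\ne a^*(\lambda)\}.$$

A family of policies $(\eta_N)$ is *responsive* if, for all $\mu,\lambda\in\mathcal U$ and every integer $K\ge1$,

$$\limsup_{N\to\infty}\ \sup_{\nu\ge0}\frac{W_\nu(KN)}N\le1.\tag{2}$$

Thus every change costs at most about $N$ wrong selections on average. The finite window is needed because an adaptive policy never stops exploring. The change may affect all actions and may move the best one anywhere in the graph.

## 4 | LOCAL EXPLORATION WITH LADDER STOPPING

The algorithm, Local Exploration with Ladder Stopping (LELS), has one parameter $N\ge3$. It uses

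$$h=\lceil\log^3N\rceil,\qquad\epsilon=h^{-1/4},\qquad B=Mh,\qquad Q=Nh.$$

Time is divided into *rounds* of $B$ time-slots, and rounds are grouped into *epochs*. An epoch has a search round, a confirmation round and up to $Q$ monitoring rounds. It therefore lasts at most $\Lambda=(Q+2)B$ time-slots.

LELS maintains a *central action* $\hat a$, which is initially arbitrary. It selects $\hat a$ in every time-slot not assigned below. Only $\hat a$ is carried from one epoch to the next.

### 4.1 | Local Exploration

1. **Search round.** Sample $\hat a$ and each of its neighbors $h$ times, obtaining empirical means $\hat\mu_a$. While some neighbor has a strictly larger empirical mean, move $\hat a$ to the best neighbor, and take $h$ samples from each of its neighbors not yet sampled in this round. End the epoch after this round unless, for every $a\sim\hat a$, we have $\hat\mu_a<\hat\mu_{\hat a}$ with both values in $I$.
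2. **Confirmation round.** Take $h$ new samples from $\hat a$ and from each neighbor. End the epoch after this round if any new mean differs from its search estimate by more than $2\epsilon$.

Each step samples an action at most $h$ times, so it fits in a round. The search estimates remain fixed for the rest of the epoch.

### 4.2 | Sequential Likelihood Ratio Test

For $x<y$ in $I$, the likelihood ratio of one sample is

$$\ell(\xi)=\frac{dP_y}{dP_x}(\xi)=e^{(\theta_y-\theta_x)(\xi-t(x,y))},\qquad t(x,y)=\frac{\psi(\theta_y)-\psi(\theta_x)}{\theta_y-\theta_x}\in(x,y).$$

Given samples $\xi_1,\xi_2,\dots$, put $L_0=1$ and

$$L_k=\prod_{i\le k}\ell(\xi_i),\qquad\tau=\inf\{k\ge1:L_k<1\},\qquad Z=(1-L_\tau)\mathbf 1\{\tau<\infty\}.$$

The time $\tau$ is the first descending ladder epoch of $\log L_k$. Equivalently, it is the first time that the sample mean falls below $t(x,y)$.

We write $P_z$ and $E_z$ also for independent samples with mean $z$. For $z<t(x,y)$ and $s\in\{1,2\}$, define

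$$A_s(x,y;z)=\sum_{k\ge1}\frac1kE_z\big[\min(1,L_k)^s\big].\tag{3}$$

With $A_s=A_s(x,y;x)$, the two constants that we need are

$$\kappa(x,y)=\tfrac12e^{2A_1-A_2},\qquad\beta(x,y)=2e^{A_2-A_1}.\tag{4}$$

The *pause* after a test is $D=\lceil\beta NZ/B\rceil$ rounds. Stronger evidence that the action is still inferior thus earns a longer pause.

### 4.3 | Monitoring

Each neighbor $a$ uses the test with $(x,y)=(\hat\mu_a,\hat\mu_{\hat a})$. Its first test is scheduled in monitoring round $j\ge1$ with probability

$$\pi(j)=P_x(D\ge j)/E_xD.\tag{5}$$

Monitoring round $j$ proceeds as follows.

1. For each neighbor that is due, run a new test for $\min(\tau,h)$ samples. If $\tau\le h$, schedule its next test in round $j+D$. Otherwise raise an alarm.
2. Select $\hat a$ for the rest of the round, which has at least $h$ time-slots. Raise an alarm if the mean of the last $h$ samples differs from $\hat\mu_{\hat a}$ by more than $2\epsilon$.
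3. End the epoch if an alarm was raised or $j=Q$.

## 5 | PERFORMANCE ANALYSIS

### 5.1 | Renewal Model for LELS

Under a constant response, the tests of one neighbor form a renewal process. The next lemma collects its properties.

**Lemma 1.** Let $x<y$.

(a) For $z<t(x,y)$ and $s\in\{1,2\}$, we have $E_z\tau=e^{A_s(x,y;z)}E_z[1-L_\tau^s]<\infty$. The functions $A_s$ are continuous on this domain, so $\kappa$ and $\beta$ are continuous.

(b) We have $\beta=2E_xZ/E_x[1-L_\tau^2]\in[1,2]$, and

$$\frac{E_x\tau}{\beta E_xZ}=\kappa,\qquad\frac{\beta E_xZ^2}{2E_xZ}=\beta-1.$$

(c) For $z\ge y$, we have $P_z(\tau=\infty)\ge E_xZ$ and $\beta E_zZ\le(2-\beta)E_xZ$.

*Proof.* See Appendix A.1.

These identities explain the design. A neighbor is sampled with frequency about $\kappa/N$. If it overtakes the central action, its next test begins after about $(\beta-1)N$ time-slots on average. Tests that miss the change add at most about $(2-\beta)N$. The two delays sum to $N$.

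### 5.2 | Worst Case Model

Fix $\mu\in\mathcal U$, a neighbor $a\sim a^*(\mu)$, and $y\in I$ with $y>\mu^*$. Let $\lambda^a$ be the response obtained from $\mu$ by raising $\mu_a$ to $y$. It is unimodal with best action $a$: the old best action now has the better neighbor $a$, and the other actions keep their better neighbors.

**Lemma 2.** Consider any policy, any real $N\ge2$, and integers $n\ge H\ge N$. Let $\alpha_a$ be the expected fraction of the first $n$ time-slots in which $a$ is selected under the constant response $\mu$. Let $\overline W_a=\frac1n\sum_{\nu=0}^{n-1}W_\nu(H)$ for the change from $\mu$ to $\lambda^a$. Then

$$\Big(\frac N{\kappa(\mu_a,y)}+2\Big)\alpha_a+\frac{\overline W_a}N\ \ge\ 2-\frac1N-11\sqrt{\frac NH}.\tag{6}$$

*Proof.* See Appendix A.2.

### 5.3 | Performance Bounds

For $\mu\in\mathcal U$, define

$$c(\mu)=\sum_{a\sim a^*(\mu)}\Delta_a\,\kappa(\mu_a,\mu^*).$$

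**Theorem 1 (optimal regret per sample).** Every responsive family of policies satisfies

$$\liminf_{N\to\infty}N\underline\rho_N(\mu)\ge c(\mu)\qquad\text{for all }\mu\in\mathcal U.\tag{7}$$

LELS is responsive, and it satisfies

$$\lim_{N\to\infty}N\underline\rho_N(\mu)=\lim_{N\to\infty}N\overline\rho_N(\mu)=c(\mu)\qquad\text{for all }\mu\in\mathcal U.\tag{8}$$

*Proof.* See Appendix A.3.

The proof of (7) uses (2) only for changes from $\mu$ to the responses $\lambda^a$. It therefore applies even to policies that know $\mu$ and know that a single neighbor will change. By (8), this knowledge is worth nothing at first order.

**Theorem 2 (expected convergence time).** Fix $\mu,\lambda\in\mathcal U$. Let $T$ be the number of time-slots after the change until the central action of LELS first equals $a^*(\lambda)$. Then

$$\sup_\nu E^\nu[T]\le(1+o(1))N.$$

If the change is not hidden, or if $\nu=0$, the bound improves to $3M\lceil\log^3N\rceil+o(1)$.

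*Proof.* See Appendix A.4.

In Theorem 2 of [1], the coefficient of $N$ grows at least linearly with the number of regions. Here the graph affects only the lower-order term.

We now allow recurring changes. Fix a finite set $\Theta\subset\mathcal U$ and constants $C,G>0$. Let $\mathcal V_f$ be the set of response sequences $\mu^1,\mu^2,\dots$ in $\Theta$ whose changes are at least $f^{-2/3}$ time-slots apart, and whose first $n$ time-slots satisfy the following conditions as $n\to\infty$:

- there are at most $fn+o(n)$ changes;
- their gains sum to at most $Gfn+o(n)$;
- $\sum_{i\le n}c(\mu^i)\le Cn+o(n)$.

**Theorem 3 (recurring changes).** As $f\to0$, LELS with $N=\lceil\sqrt{C/(Gf)}\rceil$ satisfies

$$\sup_{\mathcal V_f}\ \limsup_{n\to\infty}\frac{R(n)}n\le(2+o(1))\sqrt{CGf}.\tag{9}$$

The factor $2$ is sharp. For every $\mu\in\mathcal U$ and $\gamma>0$, there are $\Theta\ni\mu$, $C$ and $G$ such that, for all small $f$, the left side of (9) is at least $(2-\gamma)\sqrt{CGf}$ for every policy.

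*Proof.* See Appendix A.5.

### 5.4 | Gaussian Observations

Let the standard deviation be $\sigma$, let $\delta=(y-x)/\sigma$, and let $\Phi$ be the standard normal distribution function. Under $P_x$, $\log L_k$ is normal with mean $-k\delta^2/2$ and variance $k\delta^2$. Hence

$$\kappa=\frac12\exp\sum_{k\ge1}\frac1k\Big[3\Phi\Big(-\frac{\delta\sqrt k}2\Big)-e^{k\delta^2}\Phi\Big(-\frac{3\delta\sqrt k}2\Big)\Big].$$

As $\delta\to\infty$, dominated convergence gives $\kappa\to1/2$. This recovers the form of the lower bound in (1). The factor $1/2$ appears because our $N$ is a mean delay rather than a window length: without noise, one sample every $2N$ time-slots gives mean delay $N$.

As $\delta\to0$, we have $\kappa\sim2/\delta^2=1/\mathrm{KL}(x,y)$. To see this, write $\log L_\tau=-\delta Y$. The first step alone gives $E_xY\ge1/\sqrt{2\pi}$, and $E_xY^2=O(1)$ because the normal law has increasing hazard rate. Wald's identity gives $E_x\tau=2E_xY/\delta$, while $E_x[1-L_\tau^s]=s\delta E_xY+O(\delta^2)$. Lemma 1(b) then gives the claim.

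Between these limits neither simple expression is exact. At $\delta=2$, both equal $0.5$, whereas $\kappa\approx0.88$.

## 6 | CONCLUSIONS

The least long-term regret per sample compatible with a mean adaptation time $N$ is asymptotically $c(\mu)/N$. It is attained by testing only the neighbors of the best action, stopping each test when its likelihood ratio falls below one, and pausing in proportion to the shortfall.

The upper bounds concern LELS, and we do not claim that LEOS attains them. They are asymptotic in $N$, with error terms that depend on the graph and the responses. Two open problems are to find the constant for nonparametric observation models and to choose $N$ online when the change rate is unknown.

## APPENDIX A: PROOFS

### A.1 Proof of Lemma 1

(a) Choose $t'$ with $z<t'<t=t(x,y)$, and let $\bar\xi_k$ be the mean of $k$ samples. Then

$$E_z\min(1,L_k)^s\le P_z(\bar\xi_k\ge t')+e^{-k(\theta_y-\theta_x)(t-t')}.$$

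By Chernoff's bound, this decays geometrically in $k$, locally uniformly in $(x,y,z)$. Each term of (3) is continuous, because its integrand is bounded and continuous in $(x,y)$, and $P_z$ is continuous in total variation. Hence $A_s$ is finite and continuous.

We use the Spitzer–Baxter identity [19, Section XVIII.3] for the random walk $\log L_k$. For $0<v<1$ and $s\ge0$, it states that

$$1-E_z[v^\tau L_\tau^s;\tau<\infty]=\exp\Big(-\sum_{k\ge1}\frac{v^k}kE_z[L_k^s;L_k<1]\Big).$$

Taking $s=0$, dividing by $1-v$ and letting $v\uparrow1$ gives

$$E_z\tau=\exp\sum_{k\ge1}\frac1kP_z(L_k\ge1)<\infty.$$

Dividing this by the limit of the identity for $s=1$ or $s=2$ proves (a).

(b) The formulas for $\beta$ and $\kappa$ follow from (a) and (4). Since $Z\le1-L_\tau^2\le2Z$, we have $1\le\beta\le2$. The last identity follows from $Z^2=2Z-(1-L_\tau^2)$.

(c) Changing measure on each event $\{\tau=k\}$ gives

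$$P_y(\tau=\infty)=1-E_xL_\tau=E_xZ,\qquad E_y[L_\tau;\tau<\infty]=E_xL_\tau^2.\tag{A1}$$

Thus $E_yZ=E_x[L_\tau-L_\tau^2]=(2/\beta-1)E_xZ$, which proves (c) for $z=y$.

Now let $z>y$. On $\{\tau=k\}$ we have $\bar\xi_k<t(x,y)<t(y,z)$, so the likelihood ratio of $P_z$ to $P_y$ for these $k$ samples is at most one. Therefore $P_z(\tau<\infty)\le P_y(\tau<\infty)$ and $E_zZ\le E_yZ$. □

### A.2 Proof of Lemma 2

We first construct a potential that one sample can decrease by at most $1/\kappa$ in expectation.

**Lemma 3.** For $x<y$, there is a nonincreasing function $u:[0,\infty)\to[0,2]$ such that, with $V(r)=\int_0^ru(s)\,ds$,

$$u(r)\ge2-r,\qquad ru(r)\le4,\qquad E_xV(rL_1)\ge V(r)-1/\kappa\qquad(r\ge0).$$

*Proof.* Let $J=\inf_{k\ge0}L_k$. The strong Markov property at $\tau$ gives

$$E_yJ=P_y(\tau=\infty)+E_y[L_\tau;\tau<\infty]\,E_yJ.$$

By (A1) and Lemma 1(b), $E_yJ=\beta/2$. Define

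$$u(r)=2E_y(1-rJ/\beta)^+.$$

Then $u(r)\ge2-r$, with equality for $r\le\beta$ because $J\le1$. Under $P_y$, the sequence $1/L_k$ is a nonnegative martingale of mean one. Its maximal inequality gives $u(r)\le2P_y(J<\beta/r)\le2\beta/r\le4/r$.

For the third property, a change of variable and a change of measure give

$$g(r):=V(r)-E_xV(rL_1)=\int_0^r\big[u(s)-E_yu(sL_1)\big]\,ds.$$

Let $J'=\inf_{k\ge1}L_k$. By independence of the samples, $E_yu(sL_1)=2E_y(1-sJ'/\beta)^+$. Since $J=\min(1,J')$, the integrand is nonnegative, and it vanishes for $s\ge\beta$. Thus $g\le w:=g(\beta)$ everywhere, with equality on $[\beta,\infty)$.

It remains to compute $w$. Before time $\tau$ we have $\beta L_k\ge\beta$, so $V(\beta L_{k\wedge\tau})+w\,(k\wedge\tau)$ is a $P_x$-martingale. From $u(s)\le\min(2,4/s)\le\sqrt{8/s}$ we get $V(r)\le6\sqrt r$. Consequently

$$E_x[V(\beta L_k);\tau>k]\le6\sqrt\beta\,\big(E_x\sqrt{L_1}\big)^k\to0.$$

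Let $k\to\infty$, and use $V(r)=2r-r^2/2$ on $[0,\beta]$. This yields

$$wE_x\tau=V(\beta)-E_xV(\beta L_\tau)=2\beta E_xZ-\tfrac12\beta^2E_x[1-L_\tau^2]=\beta E_xZ.$$

By Lemma 1(b), $w=1/\kappa$. □

To prove Lemma 2, take $x=\mu_a$, $\zeta=\sqrt{N/H}\le1$ and $v=1-\zeta/N\ge1/2$. Let $\ell_i$ be the likelihood ratio $\ell$ of the $i$-th observation if $\eta(i)=a$, and let $\ell_i=1$ otherwise. Define

$$X_i=\frac1N\sum_{\nu=0}^{i-1}v^{i-1-\nu}\prod_{j=\nu+1}^{i-1}\ell_j,\qquad\text{so that}\qquad X_{i+1}=v\ell_iX_i+\frac1N.$$

Write $E$ for expectation under the constant response $\mu$. The product indexed by $\nu$ is the density of $P^\nu$ with respect to this law, on the history up to and including the choice of $\eta(i)$. Hence $EX_i\le1/\zeta$, and

$$\begin{aligned}\frac1n\sum_{i\le n}E[X_i;\eta(i)\ne a]&=\frac1{nN}\sum_{\nu<n}\ \sum_{i=\nu+1}^nv^{i-1-\nu}P^\nu(\eta(i)\ne a)\\&\le\frac{\overline W_a}N+\frac{v^H}\zeta\le\frac{\overline W_a}N+\zeta.\end{aligned}\tag{A2}$$

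The last step uses $v^H\le e^{-1/\zeta}\le\zeta^2$.

By Lemma 3, $V(r)-V(vr)\le(1-v)r\,u(vr)\le8\zeta/N$. If $\eta(i)\ne a$, it follows that

$$V(X_{i+1})\ge V(vX_i)+\frac{u(vX_i+1/N)}N\ge V(X_i)+\frac{2-1/N-X_i-8\zeta}N.$$

If $\eta(i)=a$, then $V(X_{i+1})\ge V(\ell_iX_i)-8\zeta/N$. Its conditional expectation is therefore at least $V(X_i)-1/\kappa-8\zeta/N$.

Sum these bounds over $i\le n$. Using (A2), $V\ge0$ and $EV(X_{n+1})\le2/\zeta$, we obtain

$$\frac2\zeta\ge\frac nN\Big[\Big(2-\frac1N\Big)(1-\alpha_a)-\frac{\overline W_a}N-9\zeta\Big]-\frac{n\alpha_a}\kappa.$$

Multiplying by $N/n$, which is at most $\zeta^2$, gives (6). □

### A.3 Proof of Theorem 1

**Lower bound.** Fix $a\sim a^*(\mu)$ and $y>\mu^*$, and apply (6) with $H=KN$. Since $\overline W_a\le\sup_\nu W_\nu(KN)$, condition (2) gives

$$\liminf_{N\to\infty}N\liminf_{n\to\infty}\alpha_a\ge\kappa(\mu_a,y)\big(1-11/\sqrt K\big).$$

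Let $K\to\infty$ and then $y\downarrow\mu^*$, using the continuity of $\kappa$. As $R(n)/n\ge\sum_{a\sim a^*}\Delta_a\alpha_a$, this proves (7).

**Conventions for the upper bound.** Constants and error terms may depend on the graph, the family, and the finitely many responses under consideration. They are uniform in the change time and in the central action at the start of an epoch.

A probability is *negligible* if it is $O(N^{-k})$ for every $k$. Since $\Lambda=O(Nh^2)$, a negligible event contributes $o(1)$ to any expected count or regret over $O(\Lambda)$ time-slots. By Chernoff's bound, the mean of $h$ samples from a fixed law has error above $\epsilon$ with probability at most $2e^{-c_0\sqrt h}$ for some $c_0>0$. This is negligible, even after a union bound over an epoch. Every pause is at most $\bar D=\lceil2N/B\rceil$.

Call a search *accurate for $\mu$* if the estimates of its final central action and of all neighbors of that action are within $3\epsilon$ of their values under $\mu$. For large $N$, accuracy has three consequences.

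- **(F1)** We have $\hat a=a^*(\mu)$, and the check ending the search round is passed. Indeed, every other action has a neighbor that is better by a fixed margin, so the search cannot stop there.
- **(F2)** The pair $(x,y)$ of each neighbor $a$ is within $3\epsilon$ of $(\mu_a,\mu^*)$ in each coordinate. So $t(x,y)-\mu_a$ is bounded below by a positive constant, and $P_{\mu_a}(\tau>k)\le e^{-c_1k}$ for some $c_1>0$.
- **(F3)** For a fixed second response $\lambda$, there is $p_0>0$ such that $E_zZ\ge E_z(1-L_1)^+\ge p_0$ for $z\in\{x,\mu_a,\lambda_a\}$. This holds because $E_z(1-L_1)^+$ is positive and continuous in $(x,y,z)$.

**Lemma 4.** Under a constant response $\mu$, an epoch has length $\Lambda$ and its search ends at $a^*(\mu)$, except with negligible probability. Its expected regret is at most $(c(\mu)+o(1))\Lambda/N$. In particular, it contains $O(h^2)$ suboptimal selections in expectation.

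*Proof.* Outside a negligible event, every mean of $h$ samples in the search, the confirmation and the checks of the central action has error at most $\epsilon$. By (F2), we may also assume that every test has $\tau\le h$. There is then no early termination, and (F1) gives the first claim.

Condition on an accurate search, and fix a neighbor $a$. Give each of its tests an infinite sequence of independent samples, and continue its schedule ignoring truncation and alarms. This can only increase its number of samples.

Let $n_a$ be the number of its tests in monitoring rounds $1,\dots,Q$. The event $\{n_a\ge i\}$ is independent of the samples of test $i$, and the pauses of these tests sum to at most $Q+\bar D$. Wald's identity gives $E[n_a]\,E_{\mu_a}D\le Q+\bar D$. Applying it again, the expected number of samples in these tests is

$$E[n_a]\,E_{\mu_a}\tau\le\frac{(Q+\bar D)B}N\cdot\frac{E_{\mu_a}\tau}{\beta E_{\mu_a}Z}=\frac{(Q+\bar D)B}N\cdot\frac{e^{A_1(x,y;\mu_a)}}{\beta(x,y)}.$$

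By (F2) and Lemma 1(a), this equals $(\kappa(\mu_a,\mu^*)+o(1))\Lambda/N$. Multiply by $\Delta_a$ and sum over the neighbors. The first two rounds add $O(B)=o(\Lambda/N)$. The last claim follows because all gaps of suboptimal actions are positive. □

**Lemma 5.** Suppose that an epoch has response $\mu$ in its first $\nu\ge1$ time-slots and $\lambda$ afterwards. Let $T_0$ count its time-slots after the change in which $\hat a\ne a^*(\lambda)$. Let $T_1$ count its time-slots in which the selected action is not $\hat a$. Then:

(a) $ET_1=O(h^3)$.

(b) $ET_0\le2B+o(1)$ if the change is not hidden, and $ET_0\le(1+o(1))N$ if it is hidden.

(c) The expected regret of the epoch is at most $(G(\mu,\lambda)+o(1))N$.

*Proof.* We discard negligible events throughout. If $\nu\le B$, the confirmation round takes place under $\lambda$. Either the epoch ends within two rounds, or the search is accurate for $\lambda$ and hence $\hat a=a^*(\lambda)$. In both cases $T_0\le2B$. If $\nu>B$, the search is accurate for $\mu$, and $\hat a=a^*(\mu)$ for the rest of the epoch.

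(a) Whenever monitoring takes place, (F3) applies, possibly with $\mu$ and $\lambda$ exchanged. Assign pause $0$ to a test that raises an alarm. Every pause is at least $N(1-L_1)^+/B$, so its conditional mean at the start of the test is at least $p_0N/B$. The pauses of one neighbor sum to at most $Q+\bar D$. Its expected number of tests is therefore at most $(Q+\bar D)B/(p_0N)=O(h^2)$. Each test takes at most $h$ samples, which proves (a).

(b) We may assume that $\nu>B$. If $\lambda_{\hat a}\ne\mu^*$, the first complete round after the change raises an alarm, unless the epoch has already ended. Thus $T_0\le2B$. If $\hat a=a^*(\lambda)$, then $T_0=0$. These cases cover all changes that are not hidden.

For a hidden change, unimodality of $\lambda$ gives a neighbor $a\sim\hat a$ with $z:=\lambda_a>\mu^*$. Condition on the accurate search. For large $N$, the pair $(x,y)$ of this neighbor satisfies $y\le z$. We bound separately the wait for its next test and the time lost in unsuccessful tests.

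*Wait for the next test.* Let $q$ and $q'$ be the laws of $D$ under $P_x$ and $P_{\mu_a}$, for this same test. Couple the first $k=\lceil\epsilon^{-1/2}\rceil$ samples. Pinsker's inequality and (F2) give, in total variation,

$$\|q-q'\|\le k\,O(\epsilon)+e^{-c_1k}=o(1).$$

Define $\pi'$ from $q'$ as $\pi$ is defined from $q$ in (5). By (F3), $E_xD\ge p_0N/B$, so

$$\|\pi-\pi'\|\le\frac{2\bar D}{E_xD}\|q-q'\|=o(1).$$

Consider the untruncated schedule under $\mu$, as in Lemma 4. Define $F_j\ge1$ so that its first test in or after monitoring round $j$ occurs in round $j-1+F_j$. The Markov chain $(F_j)$ decreases by one until it reaches $1$, and is then redrawn from $q'$. The law $\pi'$ is stationary, since $\pi'(i)=\pi'(i+1)+\pi'(1)q'(i)$. As $F_1$ has law $\pi$, every $F_j$ has law within $2\|\pi-\pi'\|=o(1)$ of $\pi$.

We now use $F_j\le\bar D$, the bounds $0\le D-\beta NZ/B<1$, and Lemma 1(b). Uniformly in $j$,

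$$EF_j=\frac{E_x[D(D+1)]}{2E_xD}+o(\bar D)\le(\beta-1+o(1))\frac NB,\qquad P(F_j=1)=o(1).\tag{A3}$$

*Unsuccessful tests.* Consider independent untruncated tests under $P_z$. Let $\Sigma$ be the sum of their pauses before the first test with $\tau=\infty$. By Lemma 1(c) and (F3),

$$E\Sigma=\frac{E_z[D;\tau<\infty]}{P_z(\tau=\infty)}\le\frac{\beta NE_zZ/B+1}{E_xZ}\le(2-\beta)\frac NB+\frac1{p_0}.\tag{A4}$$

*Total delay.* Let $j$ be the monitoring round containing time-slot $\nu+1$, with $j=1$ if that time-slot precedes monitoring. The variable $F_j$ depends only on the initial draw and on tests in earlier rounds, all of which take place under $\mu$.

A test in round $j$ may contain samples from both responses, but it postpones the next test by at most $\bar D$ rounds. All later tests use $P_z$, and one with $\tau=\infty$ raises an alarm. Any other alarm only shortens the epoch. Therefore

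$$T_0\le B\big(1+F_j+\bar D\,\mathbf 1\{F_j=1\}+\Sigma\big).$$

By (A3) and (A4), $ET_0\le(\beta-1+2-\beta+o(1))N=(1+o(1))N$.

(c) The expected regret before the change is $O(h^2)$ by Lemma 4. Selections other than $\hat a$ cost $O(h^3)$ by (a). If the change is hidden and $\nu>B$, each later selection of $\hat a$ costs $G(\mu,\lambda)$, and (b) applies. In every other case, the later selections of $\hat a$ cost $O(B)$ in total. □

**Responsiveness of LELS.** Let $\nu\ge1$. Since epochs last at most $\Lambda$ time-slots, some epoch starts in $(\nu-\Lambda,\nu]$. Call the first such epoch *critical*. Whether an epoch is critical is known at its start, so Lemmas 4 and 5 apply conditionally on the past.

By Lemma 4, the critical epoch includes time-slot $\nu$, except with negligible probability. It makes at most $T_0+T_1$ wrong selections after the change. The next epoch runs under $\lambda$ and makes $O(h^2)$ wrong selections in expectation. Except with negligible probability, it lasts $\Lambda$ time-slots, which exceeds $KN$ for large $N$. Hence, uniformly in $\nu$,

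$$W_\nu(KN)\le(1+o(1))N+O(h^3).$$

For $\nu=0$, Lemma 4 applies directly. This proves (2).

**Regret of LELS.** Let the response be constant. By Lemma 4, the conditional expected regret of each epoch is at most $(c(\mu)+o(1))/N$ times its conditional expected length. The epochs that start by time $n$ have total length at most $n+\Lambda$. Summing over them gives

$$R(n)\le\frac{c(\mu)+o(1)}N\,(n+\Lambda),$$

with $o(1)$ independent of $n$. Together with (7), this proves (8). □

### A.4 Proof of Theorem 2

An epoch under $\lambda$ reaches $a^*(\lambda)$ within $B$ time-slots, except with a negligible probability that is uniform over its initial central action. A failure lasts at most $\Lambda$ time-slots. Summing the resulting geometric series, the expected time to reach $a^*(\lambda)$ from the start of such an epoch is at most $B+o(1)$. This settles the case $\nu=0$.

For $\nu\ge1$, use the critical epoch of Appendix A.3. If it includes time-slot $\nu$, it contributes at most $T_0$ to $T$. On the negligible complementary event, a new epoch begins under $\lambda$ within $\Lambda$ time-slots of the change. Thus $E^\nu T\le ET_0+B+o(1)$, and Lemma 5(b) gives both bounds. □

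### A.5 Proof of Theorem 3

**Upper bound.** Let $\nu_j$ be the change times and $G_j$ their gains. For small $f$, the changes are more than $\Lambda$ time-slots apart.

An epoch that starts outside all the intervals $(\nu_j-\Lambda,\nu_j]$ sees a constant response. We charge its regret to its length, as at the end of Appendix A.3. In each of these intervals, only the critical epoch starts, except with negligible probability, and Lemma 5(c) bounds its regret. Since $\Theta$ is finite, the error terms are uniform, and

$$R(n)\le\frac1N\sum_{i\le n+\Lambda}\big(c(\mu^i)+o(1)\big)+N\sum_{j:\,\nu_j\le n+\Lambda}\big(G_j+o(1)\big).$$

Hence $\limsup_nR(n)/n\le(C+o(1))/N+(G+o(1))fN$. The choice of $N$ gives (9).

**Sharpness.** Fix $y>\mu^*$ and $C>c(\mu)$. Let $\Theta$ consist of $\mu$ and the responses $\lambda^a$ of Section 5.2. For $a\sim a^*(\mu)$, put

$$\kappa_a=\kappa(\mu_a,y),\qquad c_y=\sum_{a\sim a^*}\Delta_a\kappa_a,\qquad\omega_a=\frac{\Delta_a\kappa_a}{c_y}.$$

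Also set

$$G=\frac{y-\mu^*}2,\qquad N'=\sqrt{\frac{c_y}{Gf}},\qquad H=\lceil f^{-2/3}\rceil,\qquad n_0=\lceil f^{-5/6}\rceil,\qquad p=\frac{fn_0}2.$$

Divide time into blocks of $n_0+2H$ time-slots, and generate their responses independently. With probability $1-p$, a block has response $\mu$ throughout. Otherwise, draw $a$ with probability $\omega_a$ and draw $\nu$ uniformly from $\{0,\dots,n_0-1\}$. The response is then $\lambda^a$ in positions $\nu+1,\dots,\nu+H$ of the block, and $\mu$ elsewhere.

Changes are at least $H$ time-slots apart. A change to $\lambda^a$ has gain $2G$, and the return to $\mu$ has gain $0$. By the strong law of large numbers, the change rate is at most $f$, the gain per time-slot is at most $Gf$, and the average of $c(\mu^i)$ is $c(\mu)+O(fH)$. For small $f$, the sequence therefore lies in $\mathcal V_f$ almost surely.

Fix any policy, and condition on the history before a block. Its continuation is again a policy, to which we apply Lemma 2 with parameters $(N',H,n_0)$. Under $\lambda^a$, every action other than $a$ has gap at least $2G$. The conditional expected regret of the block is thus at least

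$$n_0\sum_a\Big[(1-p)\Delta_a\alpha_a+Gf\omega_a\overline W_a\Big]=n_0\sqrt{c_yGf}\sum_a\omega_a\Big[(1-p)\frac{N'\alpha_a}{\kappa_a}+\frac{\overline W_a}{N'}\Big].$$

As $f\to0$, we have $p\to0$, $N'\to\infty$, $N'/H\to0$ and $H/n_0\to0$. By (6), each bracket on the right is at least $2-o(1)$, uniformly over policies. The expected regret per time-slot in every block is therefore at least $(2-o(1))\sqrt{c_yGf}$.

Since $R(n)/n$ is bounded, the reverse Fatou lemma gives the same lower bound on $\limsup_nR(n)/n$ for some deterministic sequence in $\mathcal V_f$. Finally, $c_y\to c(\mu)$ as $y\downarrow\mu^*$. Choosing $y$ close to $\mu^*$ and $C$ close to $c(\mu)$ completes the proof. □
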